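# Worst-Case Error of Threshold Probabilities Estimated by Data Fusion with Variable Tilts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fused estimator of a reference distribution is studied in the worst case over correctly specified density ratio models with prescribed tilts. The main case is the model fitted to radon data from Beaver county, in which two neighbors have the tilt $(x,\log x,\log^2x)$ and two have the tilt $(x,\log^2x)$. Let the reference sample size $n_0$ be large, and let the neighbors have a common size exceeding a fixed power of $n_0$. Then the largest expected Kolmogorov error has exact order $\min\{1,\sqrt{\log n/n_0}\}$, where $n$ is the total sample size. At the threshold where this error occurs, both the empirical estimator and the estimator with the global tilt $(x,\log x,\log^2x)$ keep the rate $n_0^{-1/2}$. The global tilt fails on other examples. With three or more sufficiently large neighboring samples, it can misestimate a threshold probability by nearly one, and so can every analytic tilt of dimension at least three.

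## 1 Introduction

Decisions about residential radon depend on the probability that the concentration in a home exceeds a threshold. One county may have few high readings, so it is natural to borrow data from the counties around it. Zhang, Pyne and Kedem [12] do this with a density ratio model (DRM) in which each neighbor has its own tilt, selected from the components of $(x,\log x,\log^2x)$. They prove asymptotic normality of the fused estimator of the reference CDF. In their simulation the refined tilts outperform the global tilt, which outperforms the empirical CDF. For Beaver county, fusion shortens the confidence intervals.

The empirical CDF has error of order at most $n_0^{-1/2}$ for every distribution [6]. In this paper we ask how close the fused estimator comes to such a guarantee when the model is correct and the tilts are those of [12]. For the Beaver model with large neighboring samples, the answer is a loss of exactly the factor $\sqrt{\log n}$, until the error reaches a constant. Thus additional data from the neighbors make the worst case worse.

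Earlier theory for the DRM keeps the distributions fixed as the samples grow [7],[8],[9],[12]. In that setting, a much larger auxiliary sample yields parametric efficiency [11]. In parametric versions of the model, omitting an unnecessary tilt term can even improve the rate [4].

The closest finite-sample work is that of Chardon, Pathak and Zhivotovskiy [3]. They show that the log-likelihood ratio in binary logistic regression with $d\ge3$ parameters has worst-case order $d\log(en/d)$. Our upper bound adapts their use of Shtarkov sums [10] and hyperplane arrangements. Our examples share with theirs the idea that a rare observation permits a logarithmic gain in likelihood. They do not study estimation error, and such a gain need not move the fitted CDF by more than about $1/n_0$. We show that overlaps between several neighbors can turn it into a large displacement of probability.

We proceed in two stages. Section 3 gives a geometric condition that forces the displacement. Sections 4 and 5 verify the condition for variable and for global tilts.

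## 2 Methodology

### 2.1 Density Ratio Model

Independent random samples of sizes $n_0,\dots,n_m$ are drawn from $G=G_0,G_1,\dots,G_m$, where

$$
\frac{dG_k}{dG}(x)=w_k(x)=\exp\{\alpha_k+\beta_k^Th_k(x)\},\qquad k=1,\dots,m. \tag{1}
$$

Put $w_0=1$ and $n=\sum_kn_k$. Let $\mathcal H_k$ be the span of $1$ and the components of $h_k$, and let $D=\sum_{k\ge1}\dim\mathcal H_k$. The tilts are given and (1) holds throughout.

The *Beaver model* has $m=4$ and

$$
h_1=h_2=(x,\log x,\log^2x)^T,\qquad h_3=h_4=(x,\log^2x)^T. \tag{2}
$$

Apart from the numbering of the neighbors, this is the final model of [12].

### 2.2 Estimation and Upper Bound

Let $t_1,\dots,t_n$ be the fused sample, and let $y_i$ be the index of the sample containing $t_i$. Put

$$
\pi_k(x)=\frac{n_kw_k(x)}{\sum_jn_jw_j(x)}.
$$

The profile empirical likelihood is proportional to $\prod_i\pi_{y_i}(t_i)$. With $\tilde\pi$ its maximizer, the fused estimator of [12] is

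$$
\tilde G(t)=\frac1{n_0}\sum_{i=1}^n\tilde\pi_0(t_i)I[t_i\le t].
$$

As in [1], we maximize over the closure of the set of arrays $(\pi_k(t_i))$, so that $\tilde G$ is always defined. The lower bounds do not depend on this convention (Section A.4). The empirical CDF of the reference sample is $\hat G$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all tilts, sample sizes and distributions satisfying (1),*

$$
\mathrm E\sup_t|\tilde G(t)-G(t)|\le C\sqrt{\frac{D\log n}{n_0}}.
$$

The proof is in the Appendix.

### 2.3 Lower Bounds and Tilt Choice

Write $\tilde G_r$ for the estimator with the refined tilts (2). Write $\tilde G_u$ for the estimator that gives all four neighbors the global tilt $(x,\log x,\log^2x)^T$.

**Theorem 2.** *There are absolute constants $A,c,C>0$ with the following property. Let $n_0\ge C$ and $n_*=\min(n_1,\dots,n_4)\ge n_0^A$. Then there are distributions satisfying the Beaver model and a threshold $T$ for which*

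$$
|\tilde G_r(T)-G(T)|\ge c\min\Big\{1,\sqrt{\frac{\log n_*}{n_0}}\Big\}
\quad\text{and}\quad
|\tilde G_u(T)-\hat G(T)|\le\frac C{n_0}
$$

*with probability tending to one as $n_0\to\infty$, uniformly in $n_1,\dots,n_4$.*

Together, Theorems 1 and 2 give, for large $n_0$ and $n_1=\dots=n_4\ge n_0^A$,

$$
\sup\ \mathrm E\sup_t|\tilde G_r(t)-G(t)|\asymp\min\Big\{1,\sqrt{\frac{\log n}{n_0}}\Big\},
$$

where the outer supremum is over all distributions satisfying the Beaver model.

Now let all neighbors have the same tilt $h$, real analytic on an open interval, with span $\mathcal H$. Suppose that there are points $x_0,x_1$ and a function $q\in\mathcal H$ such that

$$
h'(x_0)\ne0,\qquad q'(x_0)=0<q''(x_0),\qquad q(x_1)<q(x_0). \tag{3}
$$

Thus $q$ has a local minimum that is not global.

**Theorem 3.** *Let $m\ge3$, let the common analytic tilt satisfy (3), and let $\varepsilon\in(0,1)$. For every sufficiently large $n_0$ there are $G$ and $T$ with the following property. For all sufficiently large $n_1,\dots,n_m$, some choice of the parameters in (1) gives*

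$$
\mathrm P\big(|\tilde G(T)-G(T)|\ge1-\varepsilon\big)\ge1-\varepsilon.
$$

Both tilts in (2) satisfy (3), as is seen by taking $q=\log^2x-ax$ with small $a>0$.

Every analytic tilt of dimension at least three, meaning $\dim\mathcal H\ge4$, also satisfies (3). Indeed, four independent analytic functions have a nonzero Wronskian at some $x_0$. Hence $\mathcal H$ contains functions $f_2,f_3$ that agree to third order with $(x-x_0)^2$ and $(x-x_0)^3$. Take $q=f_3+af_2$ with small $a>0$.

## 3 Construction

The idea is as follows. A reference observation falls on one of $N$ rare points, and the log-likelihood gains about $\log N$ by fitting a narrow peak there. The overlaps between the neighbors reproduce this peak, magnified, at a place with no reference data. To lower the second peak, the fit moves reference mass across the threshold.

### 3.1 Frames

A *direction* is a vector $\phi=(\phi_1,\dots,\phi_m)$ with $\phi_k\in\mathcal H_k$. The tilts in this section are twice continuously differentiable.

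Take a finite set $\mathcal X$. At each of its points, declare a nonempty set of neighbors *present* and the others *absent*. A direction is *matched* if, at every $x\in\mathcal X$, the values $\phi_k(x)$ of the present neighbors agree. Their common value is denoted by $\phi(x)$.

A *frame* consists of these data, a subset $\mathcal A\subset\mathcal X$ of *anchors*, and four distinct points:

- an anchor $s$, at which only neighbor 1 is present;
- a non-anchor $v\in\mathcal X$, at which neighbors 2 and 3 are present;
- anchors $b,b'$, which are adjacent in $\mathcal X$.

It must satisfy three conditions.

**(F1)** Matched directions take arbitrary prescribed values on $\mathcal A$.

**(F2)** For all $f\in\mathcal H_3$,

$$
f(v)=\sum_{a\in\mathcal A}\lambda_af(a),
$$

where $\lambda_a=0$ unless neighbor 3 is present at $a$. Here $\lambda_b=\Delta$ is a large parameter, $\lambda_{b'}=-\Delta+O(1)$, and the other $\lambda_a$ are $O(1)$.

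**(F3)** There are matched directions $\xi,\zeta$ that vanish on $\mathcal A$, and hence at $v$, with these properties. Every matched direction vanishing on $\mathcal A$ agrees in its first two components with a linear combination of $\xi$ and $\zeta$. We have $\zeta>0$ on $\mathcal X\setminus(\mathcal A\cup\{v\})$, and

$$
\zeta_1'(s)=\zeta_2'(v)=0,\qquad \zeta_1''(s),\ \zeta_2''(v)>0,\qquad \xi_1'(s)\ne0,\qquad \xi_2'(v)<0,
$$

$$
\kappa:=\frac{\xi_2'(v)^2/\zeta_2''(v)}{\xi_1'(s)^2/\zeta_1''(s)}\ge3.
$$

These conditions are invariant under a smooth change of variable with positive derivative.

We shall let $\Delta$ grow with $n_0$, while $m$, $|\mathcal X|$, $\kappa$ and the bounds in (F2) stay fixed. Implicit constants may depend on these fixed quantities and on $\varepsilon$.

### 3.2 Distributions

Fix $\varepsilon\in(0,1)$ and $\gamma>0$. Take an integer $N\ge n_0$ and a frame with $\sqrt{n_0}\le\Delta\le N$. Put $L=\log N$ and $\omega=\log n_0$, and choose $T$ strictly between $b$ and $b'$.

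For small $\eta>0$, put $\delta_j=\eta\,n_0^{2(j-N)}$, $j=1,\dots,N$. By (F3), there are points $s_j$ near $s$ and $v_j<v$ near $v$ with

$$
\frac{\zeta_1(s_j)}{\xi_1(s_j)}=\frac{\zeta_2(v_j)}{\xi_2(v_j)}=\delta_j. \tag{4}
$$

They tend to $s$ and $v$ as $\eta\to0$. Add these points to $\mathcal X$ to form the support of $G$. Only neighbor 1 is declared present at $s_j$, and only neighbor 2 at $v_j$.

Write $\mu_k(x)=n_kG_k\{x\}$ for the expected count in the *cell* $(k,x)$. Define $G$ by

$$
G\{b\}=1-\varepsilon,\qquad \mu_0(s_j)=\frac\omega N,\qquad \mu_0(x)=\frac1{\omega N}\ \text{ at all other non-anchors},
$$

and divide the remaining mass equally among the other anchors.

We require the neighbors to satisfy (1) and, for a small $\sigma>0$,

$$
\begin{aligned}
&\mu_k(x)\ge N^5 &&\text{in every present cell},\\
&\mu_k(x)\le N^{-2} &&\text{in every absent cell},\\
&\zeta_k(x)\le-\gamma\ \text{ or }\ \mu_k(x)\le\sigma &&\text{in every absent cell}.
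\end{aligned} \tag{5}
$$

Let $Y_k(x)$ be the observed count, and let $F_k(x)=\tilde\pi_k(x)\sum_jY_j(x)$ be the fitted count.

**Proposition 4.** *Take $\eta$ and then $\sigma$ sufficiently small, depending on the frame, $n_0$, $N$ and $\gamma$, but not on the distributions or sizes of the neighboring samples. Assume (5). With probability tending to one as $n_0\to\infty$, uniformly in these choices, there is $U\ge0$ such that the following hold.*

*(a) We have*

$$
F_0(b)=Y_0(b)-\Delta U+O(1),\qquad F_0(b')=Y_0(b')+\Delta U+O(1+U),
$$

$$
n_0|\tilde G(T)-\hat G(T)|=\Delta U+O(1+U).
$$

*(b) Either $U\ge1/(8\kappa)$, or*

$$
\frac{F_0(b)}{\mu_0(b)}\le e^{-L/(2\Delta)}\,\frac{F_0(b')}{\mu_0(b')}.
$$

*(c) Suppose that larger tilt spaces are specified in advance, in which matched directions take arbitrary values on $\mathcal A\cup\{v\}$. Then the estimator based on these spaces differs from $\hat G(T)$ at $T$ by $O(1/n_0)$.*

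The proof is in Section A.3.

## 4 Beaver Example

This section proves Theorem 2. Put $\log x=1+\tau z$ and

$$
\psi_1(z)=z+\frac{\tau z^2}2,\qquad \psi_3(z)=\frac6{\tau^3}\big(e^{\tau z}-1-\tau\psi_1(z)\big).
$$

Since $\log^2x=1+2\tau\psi_1$, the tilt spaces are

$$
\mathcal H_1=\mathcal H_2=\operatorname{span}(1,z,z^2,\psi_3),\qquad \mathcal H_3=\mathcal H_4=\operatorname{span}(1,\psi_1,\psi_3).
$$

By Rolle's theorem, a nonzero member of $\mathcal H_1$ has at most three zeros, counted with multiplicity. As $\tau\to0$, $\psi_1\to z$ and $\psi_3\to z^3$, with all derivatives, uniformly on compact sets.

**The limiting geometry.** First take $\tau=0$. Let $s=-0.8$, $p=-0.6$ and $1<v\le1.1$, and put

$$
\zeta_1=2(z-s)^2(p-z),\qquad \zeta_2=2z(z-v)^2,\qquad \zeta_3=0,\qquad \zeta_4=z-z^3.
$$

The cubic $\zeta_4-\zeta_1$ has signs $-,+,-,+$ at $-\infty,-2,-1,0$. It therefore has simple zeros $z_1<z_2<-1$. The quadratic $(\zeta_4-\zeta_2)/z$ has signs $-,+,-$ at $0,2/3,1$, so it has simple zeros $0<z_3<z_4<1$.

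The points of the frame are listed in increasing order in Table 1. The points $b',b$, which lie near $-v/2$, are specified below.

**Table 1.** The frame for the Beaver model.

| Point | $z_1,z_2$ | $s,p$ | $b',b$ | $0$ | $z_3,z_4$ | $v$ |
|---|---|---|---|---|---|---|
| Neighbors present | 1, 4 | 1 | 3 | 2, 4 | 2, 4 | 2, 3 |
| Anchor | no | yes | yes | yes | no | no |

The direction $\zeta$ is matched, vanishes at the anchors, and is positive at $z_1,\dots,z_4$. For $k=1,2,4$, the function $\zeta_k$ is negative wherever neighbor $k$ is absent.

Put $\xi_3=0$ and $\xi_4=z$. Define $\xi_1$ and $\xi_2$ by four-point interpolation, so that $\xi$ is matched and vanishes at the anchors.

If $\xi_1'(s)$ were zero, $\xi_1$ would be a multiple of $\zeta_1$. Then $\xi_4/\zeta_4=1/(1-z^2)$ would take equal values at $z_1$ and $z_2$, which is impossible. So $\xi_1'(s)\neq0$. Also,

$$
\xi_2=z-\frac{v(\zeta_4-\zeta_2)}{\zeta_4(v)},\qquad \xi_2'(v)=-\frac{2v^2}{v^2-1},\qquad \zeta_2''(v)=4v.
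$$

The functions $\xi_1,\zeta_1$ do not depend on $v$, so $\kappa\to\infty$ as $v\downarrow1$. Fix $v$ with $\kappa>3$.

**The actual tilts.** For $\tau>0$, put $\xi_4=\psi_1$ and $\zeta_4=\psi_1-\psi_3$. Let $\zeta_1,\zeta_2\in\mathcal H_1$ have the same zeros as before, with multiplicities, and the same second derivatives at their double zeros. Define $z_1,\dots,z_4$ as the nearby crossing points, and $\xi_1,\xi_2$ by interpolation. The crossings are simple and the inequalities above are strict, so all these properties persist for small $\tau$. Fix such a $\tau$, small enough also for the next step.

The function

$$
S(z)=\frac{\psi_3(z)-\psi_3(v)}{\psi_1(z)-\psi_1(v)}
$$

is close in $C^2$ to $z^2+vz+v^2$. It is therefore strictly convex on $[z_1,v]$, with its minimum near $-v/2$. Choose $b'<b$ on the two sides of this minimum with $S(b')=S(b)$.

The images of $b',b,v$ under $(\psi_1,\psi_3)$ are collinear. Hence, for $f\in\mathcal H_3$,

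$$
f(v)=\Delta f(b)+(1-\Delta)f(b'),\qquad \Delta=\frac{\psi_1(v)-\psi_1(b')}{\psi_1(b)-\psi_1(b')}.
$$

This is (F2), and $\Delta$ takes every sufficiently large value as $b$ and $b'$ approach each other.

For (F1), choose $\phi_3$ and $\phi_4$ with the required anchor values, and obtain $\phi_1,\phi_2$ by interpolation. If all anchor values are zero, then $\phi(v)=0$ and $\phi_4\in\operatorname{span}(\xi_4,\zeta_4)$. Uniqueness of interpolation then gives the remaining part of (F3). Under the global tilt, $\phi_3$ takes arbitrary values at $b',b,v$, so part (c) of Proposition 4 applies to $\tilde G_u$.

**The neighbors.** Take

$$
\varepsilon=\tfrac12,\qquad N=\big\lfloor\min(e^{n_0},n_*^{1/A})\big\rfloor,\qquad \Delta=\sqrt{n_0L}.
$$

Then $\sqrt{n_0}\le\Delta\le n_0\le N$ and $n_k/n_0\ge N^{A-1}$ for $k\ge1$.

There is an absolute $\gamma>0$ such that, for large $\Delta$, small $\eta$ and $k=1,2,4$, we have $0\le\zeta_k\le1/\gamma$ where neighbor $k$ is present and $\zeta_k\le-\gamma$ where it is absent. For these $k$ put

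$$
\mu_k(x)=\mu_0(x)\exp\{\Lambda_k(\zeta_k(x)+\gamma/2)\},
$$

choosing $\Lambda_k>0$ so that the counts sum to $n_k$. This defines $G_k$ as in (1).

Since $n_k/n_0\le e^{\Lambda_k(1/\gamma+\gamma/2)}$, a large absolute $A$ ensures $e^{\Lambda_k\gamma/2}\ge N^7$. As $N^{-2}\le\mu_0(x)\le N$, condition (5) holds for these three neighbors.

For neighbor 3, the function

$$
q_3=(\psi_1-\psi_1(v))(S-S(b))\in\mathcal H_3
$$

vanishes at $b',b,v$ and is negative on the rest of the support. Take $w_3\propto e^{\Lambda q_3}$. Its present cells have $\mu_3(x)\ge n_3G\{x\}\ge N^{A-3}$, and its absent counts tend to zero as $\Lambda\to\infty$. Thus (5) holds for $A\ge8$ and large $\Lambda$.

**The error.** Since $\Delta/\sqrt{n_0}\to\infty$, the counts $Y_0(b),Y_0(b')$ differ from their means by $o_P(\Delta)$. These means are $n_0/2$ and $(1/8+o(1))n_0$.

Let $c_1=\min\{1/40,1/(8\kappa)\}$. Outside an event of probability tending to zero, $U<c_1$ and part (a) would imply

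$$
\frac{F_0(b)/\mu_0(b)}{F_0(b')/\mu_0(b')}\ge1-\frac{12c_1\Delta}{n_0}>e^{-\Delta/(2n_0)}=e^{-L/(2\Delta)}.
$$

This contradicts (b). Hence $U\ge c_1$, and (a) gives

$$
|\tilde G_r(T)-\hat G(T)|\ge\frac{c_1}2\sqrt{\frac L{n_0}}.
$$

The difference $\hat G(T)-G(T)=O_P(n_0^{-1/2})$ is of smaller order, and $L\asymp\min(n_0,\log n_*)$. Together with (c), this proves Theorem 2. ∎

## 5 Global Tilt Example

This section proves Theorem 3. Normalize (3) so that $q(x_0)=0$ and $q''(x_0)=2$, and write $\dim\mathcal H=d+1$. By analyticity, the evaluations at the points of any open interval span the dual of $\mathcal H$.

**The frame.** By (3), the functionals $f(x_0),f'(x_0),f''(x_0)$ are independent. Complete them to a basis of the dual by evaluations at points $a_1,\dots,a_{d-2}$ where $q>0$. Let $\mathcal H^\circ$ be the three-dimensional space of functions in $\mathcal H$ that vanish at these points.

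In the coordinate $x=x_0+\tau z$, Taylor's theorem shows that $\mathcal H^\circ$ has a basis converging to $1,z,z^2$ in $C^2$ on compact sets as $\tau\to0$. Let $s$ and $v$ be the points $z=0$ and $z=1$.

Choose $\zeta_1,\zeta_2\in\mathcal H^\circ$ with double zeros at $s$ and $v$ respectively, converging to $z^2$ and $(z-1)^2/4$. They cross, with positive values, at points $z_1\to-1$ and $z_2\to1/3$. Choose $\xi_1\in\mathcal H^\circ$ vanishing at $s$ and converging to $z$. Put

$$
\xi_2=\xi_1-\frac{\xi_1(v)}{\zeta_1(v)}(\zeta_1-\zeta_2),\qquad \xi_k=\zeta_k=0\quad(k\ge3).
$$

Then $\xi_2(v)=0$, $\xi_2'(v)\to-1$ and $\kappa\to4$.

Next choose $d-1$ points in $\{q<0\}$ whose evaluations, together with that at $x_0$, are independent. The functions vanishing at these $d-1$ points have a basis $g_1,g_2$ with $g_1(x_0)=0$ and $g_2(x_0)=1$. By analyticity, there is $b'\in\{q<0\}$ with $g_1(b')\ne0$ and $(g_2/g_1)'(b')\ne0$. The function

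$$
g=g_2-\frac{g_2(b')}{g_1(b')}\,g_1
$$

has a simple zero at $b'$, and $g(v)>0$ for small $\tau$. Thus $f(b')$, $f'(b')$ and the $d-1$ evaluations form a basis of the dual.

Take $b$ near $b'$ with $g(b)>0$, and let $\mathcal B$ consist of $b$, $b'$ and the $d-1$ points. The evaluations on $\mathcal B$ also form a basis, so $f(v)=\sum_{a\in\mathcal B}\lambda_af(a)$ on $\mathcal H$.

As $b\to b'$, the coefficient $\lambda_b=g(v)/g(b)$ takes all large positive values. The divided difference at $b,b'$ tends to $f'(b')$, so $\lambda_b+\lambda_{b'}$ and the other coefficients stay bounded. This gives (F2) for the arrangement in Table 2.

**Table 2.** The frame for a global tilt.

| Point | $a_1,\dots,a_{d-2}$ | $z_1,z_2$ | $s$ | $v$ | $\mathcal B$ |
|---|---|---|---|---|---|
| Neighbors present | 1, 2 | 1, 2 | 1 | $2,\dots,m$ | $3,\dots,m$ |
| Anchor | yes | no | yes | no | yes |

Prescribed values on $\mathcal B$ determine $\phi_3=\dots=\phi_m$, and hence $\phi(v)$. Choose $\phi_1$ with the prescribed values at $s$ and the $a_i$. Adding a multiple of $\zeta_1-\zeta_2$ to it gives $\phi_2$ with the required value at $v$. This proves (F1).

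If all anchor values vanish, then $\phi_1\in\operatorname{span}(\xi_1,\zeta_1)$. For small $\tau$, the function $\phi_2\in\mathcal H^\circ$ is determined by its values at $z_1,z_2,v$. This proves (F3).

**The neighbors.** Take $l\in\mathcal H$ with $l(x_0)=0$ and $l'(x_0)=1$. For constants $c_1,c_0$, the function $\tau^{-2}q+c_1\tau^{-1}l+c_0$ converges locally in $C^2$ to $z^2+c_1z+c_0$. At the $a_i$ it tends to $+\infty$, and near the points of $\mathcal B$ it tends to $-\infty$.

Let $q_1,q_2$ be the functions of this form with limits $(z-1)^2-1/4$ and $z^2-1/16$. For $k\ge3$, take the negative of the function with limit $(z-2)^2$. For small $\tau$ it is strictly increasing on $[-2,3/2]$. Add a constant so that it changes sign between $\max_jv_j$ and $v$, and call the result $q_k$.

Fix $\tau$ small. For large $\Delta$ and small $\eta$, each $q_k$ is then positive where neighbor $k$ is present and negative where it is absent. Put $\mu_k=\mu_0e^{\Lambda_kq_k}$, with $\Lambda_k>0$ chosen to give the total $n_k$. As $n_k\to\infty$ we have $\Lambda_k\to\infty$. So (5) holds for all sufficiently large $n_1,\dots,n_m$.

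**The error.** Apply Proposition 4 with $\varepsilon/2$ in place of $\varepsilon$, $\Delta=n_0^2$ and $N=\lceil e^{n_0^3}\rceil$. Part (a) gives $U=O(1/n_0)$. The second alternative of (b) therefore holds, and $F_0(b)=o(1)$. Using (a) again,

$$
|\tilde G(T)-\hat G(T)|=\frac{Y_0(b)}{n_0}+O(1/n_0)=1-\frac\varepsilon2+o_P(1).
$$

Since $\hat G(T)-G(T)=o_P(1)$, Theorem 3 follows. ∎

## 6 Summary

The root-$n_0$ rate in [12] cannot be made uniform over the distributions and sample sizes that the model allows. For the Beaver model with equal neighboring samples of size at least $n_0^A$, the uniform rate is $\min\{1,\sqrt{\log n/n_0}\}$. In our example the loss is caused by deleting two coefficients that are truly zero. Moreover, any interval centered at the fused estimate and no longer than the binomial interval has coverage tending to zero there.

The examples vary with the sample sizes and have large tilt coefficients. They do not contradict the fixed-distribution theory of [8],[11],[12], nor do they show that the published radon estimates are inaccurate. The displaced mass moves a short distance, so the lower bounds concern threshold probabilities and not integrated errors.

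Several cases are not settled here: comparable sample sizes, fewer than three neighbors, and the exact rate for the global tilt. The pure gamma and lognormal tilts, which do not satisfy (3), are also not covered.

## Appendix: Estimation and Finite-Sample Results

The likelihood equations below are those of [12], extended to the closure of the model. The divergence identity is the standard one for information projections [5].

### A.1 Estimation

Put $I_{ik}=I[y_i=k]$, and set $\phi_0=0$ for every direction $\phi$. The closure of the model is invariant under multiplying $\pi_k$ by $e^{u\phi_k}$ and renormalizing. The maximal likelihood is positive, so differentiation at $u=0$ gives

$$
\sum_{i,k}\big(I_{ik}-\tilde\pi_k(t_i)\big)\phi_k(t_i)=0. \tag{6}
$$

In particular, $\sum_i\tilde\pi_k(t_i)=n_k$ for all $k$.

Let $\pi$ be the true array and $\pi'$ any array of the model. The residuals sum to zero over $k$, so (6) also holds with $\log(\pi'_k/\pi_k)$ in place of $\phi_k$. Let $\pi'\to\tilde\pi$. Entries with $\tilde\pi_k(t_i)=0$ have $I_{ik}=0$ and do not contribute. We obtain

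$$
W:=\sum_{i,k}I_{ik}\log\frac{\tilde\pi_k(t_i)}{\pi_k(t_i)}=\sum_{i,k}\tilde\pi_k(t_i)\log\frac{\tilde\pi_k(t_i)}{\pi_k(t_i)}. \tag{7}
$$

The same identity holds with any array of the model in place of $\pi$, which shows that $\tilde\pi$ is unique.

### A.2 Proof of Theorem 1

Let $G^*(t)=n_0^{-1}\sum_i\pi_0(t_i)I[t_i\le t]$. By (1), $\mathrm EG^*=G$. Symmetrization, followed by Doob's inequality along the ordered sample, gives

$$
\mathrm E\sup_t|G^*-G|\le\frac4{n_0}\Big(\mathrm E\sum_i\pi_0(t_i)^2\Big)^{1/2}\le\frac4{\sqrt{n_0}}.
$$

By (7), $\sum_i\big(\sqrt{\tilde\pi_0(t_i)}-\sqrt{\pi_0(t_i)}\big)^2\le W$. The Cauchy–Schwarz inequality then gives

$$
\mathrm E\sup_t|\tilde G-G^*|\le2\sqrt{\mathrm EW/n_0}.
$$

It remains to show that $\mathrm EW\le CD\log n$.

Fix $t_1,\dots,t_n$. Each $\log\{\pi_{k'}(t_i)/\pi_k(t_i)\}$ is an affine function of the parameter $\theta\in\mathbb R^D$. Classify $\theta$ by recording whether each of these functions is at most $j/n$, for every integer $|j|\le\lceil2n\log n\rceil$. There are $H\le n^C$ comparisons. By the usual count for halfspaces in $\mathbb R^D$, there are at most $(H+1)^D$ classes.

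Let $\theta,\theta'$ lie in one class. If $\pi_k(t_i;\theta)\ge n^{-2}$, then summing the ratios $\pi_{k'}/\pi_k$ over $k'$ gives

$$
\frac1{\pi_k(t_i;\theta')}\le\frac{e^{1/n}}{\pi_k(t_i;\theta)}+\frac1n\le\frac{e^{2/n}}{\pi_k(t_i;\theta)}.
$$

In every case, therefore, $\pi_k(t_i;\theta)\le e^{2/n}\pi_k(t_i;\theta')+n^{-2}$. The right side sums over $k$ to at most $e^{3/n}$. Taking one $\theta'$ from each class yields

$$
\sum_{y_1,\dots,y_n}\sup_\theta\prod_i\pi_{y_i}(t_i;\theta)\le e^3(H+1)^D. \tag{8}
$$

Suppose temporarily that the labels are drawn independently with probabilities $n_k/n$, and that $t_i\sim G_{y_i}$. The left side of (8) is then $\mathrm E(e^W\mid t_1,\dots,t_n)$.

The actual experiment is obtained by conditioning the label counts to be $n_0,\dots,n_m$. This is a most likely value among at most $(n+1)^m$ possibilities. Hence $\mathrm Ee^W\le e^3(H+1)^D(n+1)^m$, and Jensen's inequality completes the proof. ∎

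### A.3 Proof of Proposition 4

Consider the event on which all of the following hold:

- every absent cell is empty;
- the reference sample lies on the anchors and the $s_j$, and contains at least two distinct $s_j$;
- $Y_0(a)\ge\mu_0(a)/2$ at every anchor;
- $\sum_{k,x}(Y_k(x)-\mu_k(x))^2/\mu_k(x)\le N^2$.

There are $O(N)$ cells. Hence the expected total in the absent cells is $O(1/N)$, and the last sum has mean $O(N)$. The expected reference count is $\omega$ on the $s_j$ together, $O(1/\omega)$ on the other non-anchors, and of order $n_0$ at each anchor. So the event has probability tending to one. We work on it from now on.

**Step 1: Fitted counts of the neighbors.** Fitted and observed totals agree at each point. Thus (7) gives $\sum F\log(F/\mu)=\sum Y\log(F/\mu)$, where the sums run over all cells. Consequently

$$
\sum\Big(F\log\frac F\mu-F+\mu\Big)\le\sum Y\log\frac Y\mu\le\sum\frac{(Y-\mu)^2}\mu\le N^2. \tag{9}
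$$

Each term on the left is at least $(\sqrt F-\sqrt\mu)^2$. Therefore

$$
\log\{F_k(x)/\mu_k(x)\}=O(N^{-3/2})\quad\text{in every present cell}. \tag{10}
$$

For a matched direction, subtract $\phi(x)$ from every $\phi_k(x)$ in (6). This gives

$$
\sum_x\big(F_0(x)-Y_0(x)\big)\phi(x)+\sum_{(k,x)\text{ absent}}F_k(x)\big(\phi(x)-\phi_k(x)\big)=0. \tag{11}
$$

By (9), the fitted counts in cells with $\mu_k(x)\le\sigma$ tend uniformly to zero as $\sigma\to0$. Only finitely many directions are used below, and none depends on $\sigma$. Choose $\sigma$ so that the terms of (11) from these absent cells have total absolute value at most $1/8$ for each such direction.

**Step 2: The peak.** Put $\rho=\xi^2/\zeta$ at the added points. By (4), $(\xi,\zeta)=\rho\,(\delta_j,\delta_j^2)$ at both $s_j$ and $v_j$. With $\kappa_j=\rho(v_j)/\rho(s_j)$, we have

$$
\xi(v_j)=\kappa_j\xi(s_j),\qquad \zeta(v_j)=\kappa_j\zeta(s_j). \tag{12}
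$$

As $\eta\to0$, $\rho(s_j)$ tends to a positive limit and $\kappa_j\to\kappa$, uniformly in $j$. We may assume $2\le\kappa_j\le2\kappa$ and $\rho(s_i)\le2\rho(s_j)$ for all $i,j$.

Let $J$ be the largest index with $Y_0(s_J)>0$, and consider the matched direction

$$
\chi=\frac1{\rho(s_J)}\Big(\frac{2\xi}{\delta_J}-\frac\zeta{\delta_J^2}\Big).
$$

It vanishes on $\mathcal A\cup\{v\}$, and $\chi(s_J)=1$, $\chi(v_J)=\kappa_J$. At $s_j$ and $v_j$ it is nonpositive for $j>J$, and lies between $0$ and $O(n_0^{-2})$ for $j<J$. In particular, $\sum_xY_0(x)\chi(x)\ge1$.

Let $Z$ be the total fitted count in the reference cells on $\mathcal X\setminus(\mathcal A\cup\{v\})$ and in the absent cells with $\zeta_k(x)\le-\gamma$. We have $\zeta>0$ at the former points and $\zeta\ge0$ on the whole support. So for small $\eta$, each of these cells has coefficient at most $-1/\eta$ in (11) with $\phi=\chi$. Since $\sum_xF_0(x)=n_0$, for large $n_0$ we obtain

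$$
F_0(s_J)+\kappa_JF_0(v_J)\ge\frac34+\frac Z\eta. \tag{13}
$$

In particular, $Z\le2\kappa n_0\eta$.

**Step 3: Proof of (a) and (c).** Put

$$
U=F_0(v)+\sum_jF_0(v_j).
$$

For an anchor $a\ne s$, use (F1) to choose a matched direction equal to 1 at $a$ and 0 at the other anchors. By (F2), its value at $v$ is $\lambda_a$. As $\eta\to0$, its values at the $s_j$ tend to 0, its values at the $v_j$ tend to $\lambda_a$, and $Z\to0$. For small $\eta$, (11) therefore gives

$$
|F_0(a)-Y_0(a)+\lambda_aU|\le1. \tag{14}
$$

This proves the first two statements in (a).

Consider the side of $T$ that does not contain $s$. It contains no $s_j$ and exactly one of $b,b'$. By (14), each other anchor on that side has $F_0-Y_0=O(1+U)$. The non-anchors on that side have no reference observations, and their total fitted reference count is at most $U+Z$. Summation proves the rest of (a).

In the larger model of (c), Steps 1 and 2 apply with the same $\xi,\zeta$. The directions used for (14) can now be chosen to vanish at $v$, which gives $|F_0(a)-Y_0(a)|\le1$ for $a\ne s$. A direction equal to 1 at $v$ and 0 on $\mathcal A$ shows that the analogue of $U$ is at most 1. The same summation proves (c).

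**Step 4: Proof of (b).** Suppose that $U<1/(8\kappa)$. By (13),

$$
F_0(s_J)>\tfrac12,\qquad F_0(v_J)<1. \tag{15}
$$

Assume first that the maximum is attained at a finite parameter. Put $r=\log(F_0/\mu_0)$, and let $\ell$ be the direction with components $\ell_k=\log(w_k/\tilde w_k)$. By (10),

$$
\ell_k(x)=r(x)+O(N^{-3/2})\quad\text{in every present cell}. \tag{16}
$$

On the space of all directions, define

$$
\Phi(\phi)=\phi_2(v_J)-\phi_2(v)-\kappa_J\{\phi_1(s_J)-\phi_1(s)\}.
$$

By (F3) and (12), $\Phi$ vanishes on the matched directions that are zero on $\mathcal A$. This subspace is the common kernel of a finite list of functionals: the differences between present components at points of $\mathcal X$, and one present component at each anchor.

The list does not depend on $\eta$, whereas $\|\Phi\|\to0$ as $\eta\to0$, uniformly in $J$. For small $\eta$, therefore, $\Phi$ is a linear combination of the listed functionals with coefficients of absolute sum at most 1.

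Apply this representation to $\ell$, and apply (F2) to $\ell_3$. Using (16) and $\Delta\le N$, we get

$$
r(v_J)-\kappa_Jr(s_J)=\sum_{a\in\mathcal A}(\lambda_a+e_a)\,r(a)-\kappa_Jr(s)+O(1),\qquad |e_a|\le1. \tag{17}
$$

By (15), the left side is at most

$$
\log(\omega N)-2\log\frac N{2\omega}=-L+O(\log\omega).
$$

On the right side, $r(a)\le O(1)$ at every anchor, because $F_0(a)\le n_0$. For $a\ne s,b$, (14) gives $F_0(a)\ge Y_0(a)-O(1)$, so $|r(a)|=O(1)$. Since $\lambda_s=0$, the total coefficient of $r(s)$ is negative and bounded. Hence the right side of (17) is at least

$$
(\Delta+e_b)\{r(b)-r(b')\}-O(1).
$$

As $L\ge\omega\to\infty$, it follows that $r(b)-r(b')\le-L/(2\Delta)$ for large $n_0$. This is the second alternative in (b).

If the maximum is not attained at a finite parameter, take finite parameters whose arrays converge to $\tilde\pi$. Their fitted counts eventually satisfy (10), (15) and the anchor bounds just used. The inequality in (b) holds for them and passes to the limit. ∎

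### A.4 Finite Maximizers and Densities

On the event of Section A.3, every present cell is nonempty. Suppose that the log-likelihood is nondecreasing along a ray with direction $\phi$. Then any two samples observed at the same point have equal components there. So $\phi$ is matched, and it vanishes on $\mathcal A$ and at two distinct $s_j$. By (F3) and (4), $\phi_1=\phi_2=0$.

In Section 5 this forces $\phi=0$, so the likelihood has a unique finite maximizer.

In Section 4 it leaves only the case in which $\phi_3$ is a multiple of $q_3$. To exclude it, add a point at distance $\Lambda^{-2}$ from $v$, with the same present neighbors and the same reference mass. If this point is counted with $v$, each use of (11) changes by a quantity tending to zero as $\Lambda\to\infty$, and the rest of the proof is unchanged. As $q_3$ is nonzero at the new point, the maximizer is now finite and unique.

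A unique finite maximizer of the concave log-likelihood depends continuously on the observations. For given sample sizes, each atom of $G$ can therefore be spread over a sufficiently short interval. Thus the lower bounds of Theorems 2 and 3 also hold for distributions with Lebesgue densities, with $G$ allowed to depend on all the sample sizes.

## References

[1] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, 1978.

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013. (Background for the symmetrization in Section A.2.)

[3] H. Chardon, R. Pathak and N. Zhivotovskiy, *Beyond modern asymptotics for log-likelihood ratios in logistic regression*, arXiv:2608.02507, 2026.

[4] Y.-C. Chen, *On efficiency gains via augmenting a tiny sample with a massive auxiliary sample*, arXiv:2608.26610, 2026.

[5] I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Annals of Probability, 3 (1975), pp. 146–158.

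[6] A. Dvoretzky, J. Kiefer and J. Wolfowitz, *Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator*, Annals of Mathematical Statistics, 27 (1956), pp. 642–669.

[7] K. Fokianos, B. Kedem, J. Qin and D. A. Short, *A semiparametric approach to the one-way layout*, Technometrics, 43 (2001), pp. 56–65.

[8] G. Lu, *Asymptotic Theory for Multiple-Sample Semiparametric Density Ratio Models and its Application to Mortality Forecasting*, Ph.D. dissertation, University of Maryland, 2007.

[9] J. Qin and B. Zhang, *A goodness-of-fit test for logistic regression models based on case-control data*, Biometrika, 84 (1997), pp. 609–618.

[10] Y. M. Shtarkov, *Universal sequential coding of single messages*, Problems of Information Transmission, 23 (1987), pp. 175–186.

[11] A. G. Zhang and J. Chen, *Optimal estimation under a semiparametric density ratio model*, arXiv:2309.09103, 2023.

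[12] X. Zhang, S. Pyne and B. Kedem, *Estimation of residential radon concentration in Pennsylvania counties by data fusion*, arXiv:1912.08149, 2019.
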